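# Differencing Across Thresholds: Distribution Regression for Networks with Pair Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper adds a fixed effect for every pair of nodes to the network distribution regression model with threshold-specific sender and receiver effects. There are as many pair effects as observations, yet the variation of the coefficients across thresholds can be learned from one network. Symmetric pair effects are removed exactly at any density, and general pair effects up to an error of the order of the link probability. An estimator based on alternating cycles converges at the minimax rate and yields simultaneous confidence bands, including when degrees are bounded. The main theorem locates the boundary of regular estimation. Consider an ordered outcome with two thresholds, near a homogeneous network with expected degrees $d_0$ and $d_1$ at these thresholds. The difference of the two coefficients is $\sqrt n$-estimable if and only if $d_0d_1>1$. Arbitrarily small pair effects create this boundary, and it disappears without them. In networks with several node types, the product is replaced by a spectral radius.

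## 1 Introduction

Distribution regression asks whether a covariate matters more for large outcomes than for small ones. Chernozhukov, Fernández-Val and Weidner (2024) brought the method to networks with sender and receiver effects. Szini (2026) removes these effects, one threshold at a time, by the conditioning argument of Charbonneau (2017), Graham (2017) and Jochmans (2018). She then tests whether the coefficients are equal across thresholds, and rejects equality for several trade barriers.

Both papers assume that unobserved heterogeneity belongs to nodes. Much of it belongs to pairs: unmeasured trade costs, past relationships, latent similarity. Omitting these can make a constant coefficient appear to vary, as an exact example in Section 5 shows. The usual remedy is a pair fixed effect (Baier and Bergstrand, 2007). That remedy needs panel data, and it absorbs covariates such as distance.

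This paper shows that the thresholds of a single network can take the place of the periods of a panel. There are three contributions.

First, differences of coefficients across thresholds survive the introduction of pair effects. These differences are all that the equality test requires. With symmetric pair effects and covariates, they are identified by an exact conditional logit, whatever the values of the effects. With general pair effects, they are recovered in sparse networks.

Second, a single convex criterion, summed over cycles that alternate between two thresholds, gives an estimator for dense and sparse networks. It is jointly normal across thresholds and has a consistent covariance estimator. Let $q_0\ge q_1$ be the probabilities of exceeding the two thresholds. The theory in Szini (2026), without pair effects, requires $\sqrt n\,q_1\to\infty$. Under bounded heterogeneity, the corresponding requirement here is that $n^2q_0q_1$ exceed a constant.

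Third, that constant is sharp at the hypothesis of equal coefficients. Root-$n$ estimation is possible exactly when alternating paths percolate. Below this point, no procedure has nontrivial worst-case power against root-$n$ alternatives, even if the unknown pair effects lie in an arbitrarily short interval.

Choosing different cutoffs for observations that share a fixed effect is an idea of the panel ordered choice literature (Muris, 2017; Botosaru, Muris and Pendakur, 2023). Muris, Pakel and Zhang (2025) examine unequal cutoffs in networks. They find that category-specific node effects force the four cutoffs in a tetrad to coincide. The constructions below get around this by using both directions of each pair, or the exponential tail of the logistic law.

Existing differencing methods for pair effects rely on a third index, such as time or product (Dano, Honoré and Weidner, 2025; Muris and Pakel, 2025; Resende et al., 2025). Zeleneev (2026) identifies coefficient levels from one network when pair heterogeneity is an unknown function of node effects. No such representation is assumed here.

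The moment conditions are related to the product moments of Jochmans (2017). Sums over long self-avoiding paths are borrowed from community detection (Massoulié, 2014; Hopkins and Steurer, 2017; Mossel, Neeman and Sly, 2018). The impossibility result is a zero-information theorem in the spirit of Chamberlain (2010), for one network rather than independent units.

**Plan of the paper.** Section 2 gives the model and the estimator. Section 3 derives its rate, and Section 4 treats joint inference. Section 5 establishes the boundary and the minimax rate. Section 6 concludes. All proofs are in the appendices.

## 2 Model and Estimation

### 2.1 Distribution regression with pair effects

The data are $(y_{ij},x_{ij})$ for ordered pairs $i\ne j$ of $n$ nodes. Covariates and effects are treated as fixed arrays that may change with $n$. The outcomes are independent, with

$$
\Pr(y_{ij}\le y)=\Lambda(\eta_{ij}(y)),\qquad \eta_{ij}(y)=x_{ij}'\theta(y)+\alpha_i(y)+\gamma_j(y)+c_{ij}, \tag{1}
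$$

where $\Lambda$ is the logistic distribution function. Setting $c_{ij}=0$ gives the model of Szini (2026). The pair effect may be related in any way to the covariates and the node effects. It is common to the thresholds under comparison, since otherwise (1) would restrict nothing.

Adding a fixed vector to $\theta(y)$ at every threshold can be offset by changing $c_{ij}$. The most that can be learned is therefore

$$
\delta=\theta(y_1)-\theta(y_0),\qquad y_0<y_1 .
$$

### 2.2 Differencing across thresholds

Two cases are considered, each with its own pair of indicators.

**Case G (general pair effects).** No symmetry is imposed, and the network is sparse at $y_0$. Set
$$U_{ij}=1\{y_{ij}>y_1\},\qquad V_{ij}=1\{y_{ij}>y_0\}.$$

**Case S (symmetric pair effects).** Here $c_{ij}=c_{ji}$ and $x_{ij}=x_{ji}$, and the network may be dense. Sender and receiver effects remain distinct. Set
$$U_{ij}=1\{y_{ij}>y_1,\ y_{ji}\le y_0\},\qquad V_{ij}=1\{y_{ij}\le y_1,\ y_{ji}>y_0\}.$$

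Distance, contiguity and shared institutions are symmetric covariates, and latent similarity is a symmetric pair effect.

Write $u_{ij}=EU_{ij}$ and $v_{ij}=EV_{ij}$. For $k\ge2$, a *cycle* is a sequence $\sigma=(i_1,j_1,\dots,i_k,j_k)$ of distinct nodes. Let $\mathcal N_k$ be the set of cycles. With $i_{k+1}=i_1$, define

$$
I_\sigma=\prod_{t=1}^kU_{i_tj_t}V_{i_{t+1}j_t},\qquad r_\sigma=\sum_{t=1}^k(x_{i_tj_t}-x_{i_{t+1}j_t}).
$$

The reversed cycle $\bar\sigma=(i_1,j_k,i_k,\dots,i_2,j_1)$ exchanges the roles of $U$ and $V$, and has $r_{\bar\sigma}=-r_\sigma$.

**Lemma 1 (Differencing).** *There are numbers $a_i,b_j$ such that*

$$
u_{ij}/v_{ij}=\exp(-x_{ij}'\delta-a_i-b_j+e_{ij}), \tag{2}
$$

*where $0\le e_{ij}\le v_{ij}/(1-v_{ij})$ in Case G and $e_{ij}=0$ in Case S. In Case S, for every cycle and all values of the effects,*

$$
\Pr(I_\sigma=1\mid I_\sigma+I_{\bar\sigma}=1)=\Lambda(-r_\sigma'\delta).
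$$

*Proof.* See Appendix A.

In Case S, four nodes thus suffice to eliminate all three sets of effects. In Case G with $y_0=0$, the left side of (2) is the probability that a positive flow exceeds $y_1$. The vector $\delta$ then describes the intensive margin.

The estimator is

$$
\hat\delta=\arg\min_{d}\sum_{\sigma\in\mathcal N_k}I_\sigma\exp(r_\sigma'd/2). \tag{3}
$$

By (2), the expected gradients of $\sigma$ and $\bar\sigma$ cancel at $d=\delta$, apart from the terms $e_{ij}$. The criterion is convex, and only cycles present in the data enter it.

## 3 Pointwise Asymptotics

**Assumption 3.1 (Covariates).** The norms $\|x_{ij}\|$ and $\|\delta\|$ are uniformly bounded. The smallest eigenvalue of $n^{-4}\sum_{\sigma\in\mathcal N_2}r_\sigma r_\sigma'$ is bounded away from zero.

**Assumption 3.2 (Heterogeneity).** There are sequences $0<q_1\le q_0\le1$ and $2\le\kappa_n=n^{o(1)}$ such that, for all $i\neq j$,

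$$
\Pr(y_{ij}\le y_0),\quad \frac{\Pr(y_0<y_{ij}\le y_1)}{q_0},\quad \frac{\Pr(y_{ij}>y_1)}{q_1}\ \in\ [1/\kappa_n,\ \kappa_n].
$$

Let $W$ have entries $\sqrt{u_{ij}v_{ij}}$ and zero diagonal. With $\|W\|$ its operator norm, set

$$
N=n^2q_1,\qquad \rho=\|W\|^2,\qquad \vartheta^2=\rho^{-1}\exp\Big(\max_{i\neq j}|x_{ij}'\delta|\Big).
$$

Put $\bar q=q_0$ in Case G and $\bar q=0$ in Case S.

**Assumption 3.3 (Sparsity).** For some fixed $\epsilon\in(0,1)$, we have $N\ge n^\epsilon$, $\bar q\le n^{-\epsilon}$ and $\vartheta\le1-\epsilon$. The cycle length satisfies $2\le k\le\log^2n$ and $\vartheta^{2k}\le n^{-\epsilon}/N$.

Assumption 3.2 lets the effects spread over a range of order $o(\log n)$ around common levels that may diverge. The number $\rho$ is of order $n^2q_0q_1$, up to powers of $\kappa_n$. When $\delta=0$, the condition on $\vartheta$ says that $\rho$ stays above one.

The choice $k=\lfloor\log^2n\rfloor$ is always admissible for large $n$, and so is a large enough multiple of $\log n$. If $q_0\asymp q_1$ exceeds $n^{-2/3}$ by a power of $n$, then $k=2$ is enough.

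**Theorem 1 (Rate of convergence).** *Let Assumptions 3.1–3.3 hold. With probability approaching one, the minimizer in (3) exists and is unique, and*

$$
\|\hat\delta-\delta\|=O_p\big(n^{o(1)}(N^{-1/2}+\bar q)\big).
$$

*If $\kappa_n$ is bounded, then $\|\hat\delta-\delta\|=O_p(N^{-1/2}+\bar q)$.*

*Proof.* See Appendix B.

The rate $N^{-1/2}$ is the one available when every fixed effect is known. With bounded degrees, $N\asymp n$ and $\bar q=O(1/n)$, so the estimator is root-$n$ consistent in both cases.

## 4 Joint Inference Across Thresholds

Take a fixed number of thresholds $y_1,\dots,y_K$ above $y_0$. A subscript $h$ marks the objects built from $(y_0,y_h)$. Write $\sigma\sim\sigma'$ if the two cycles use a common unordered pair of nodes. Define

$$
\psi_{h,\sigma}=I_{h,\sigma}e^{r_\sigma'\hat\delta_h/2}r_\sigma,\qquad \hat A_h=\sum_\sigma\psi_{h,\sigma}r_\sigma',\qquad
\hat\Omega_{hh'}=4\hat A_h^{-1}\Big(\sum_{\sigma\sim\sigma'}\psi_{h,\sigma}\psi_{h',\sigma'}'\Big)\hat A_{h'}^{-1}.
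$$

Let $Z_n$ stack the coordinates of $\hat\delta_h-\delta_h$, each divided by the square root of the matching diagonal entry of $\hat\Omega$. Let $\hat P$ be $\hat\Omega$ rescaled to unit diagonal, replaced by the nearest correlation matrix if it is not positive semidefinite.

**Theorem 2 (Joint asymptotic distribution).** *Let Assumptions 3.1–3.3 hold for each pair $(y_0,y_h)$, and let $\bar q\sqrt{N_h}\le n^{-\epsilon}$ for each $h$. There are nonrandom correlation matrices $P_n$ such that $\hat P-P_n\to_p0$, and the bounded-Lipschitz distance between the law of $Z_n$ and the centered normal law with covariance $P_n$ tends to zero.*

*Consequently, for any subset of the coordinates, the sup-$t$ band with critical value computed from $\hat P$ has asymptotically exact simultaneous coverage.*

*Proof.* See Appendix C.

The band is that of Montiel Olea and Plagborg-Møller (2019), also used by Szini (2026). Rejecting when it excludes zero gives an equality test that is valid in the presence of pair effects. The rates may differ across thresholds, and $P_n$ may be singular.

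## 5 Sparsity Conditions and the Limits of Estimation

In this section the outcome takes three ordered values, separated by $y_0$ and $y_1$, and no symmetry is imposed. Fix a baseline model of the form (1) with $\theta=0$. Let $\mathcal P_n(\Delta)$ contain the models obtained by changing each of $\theta(y_h)$, $\alpha_i(y_h)$, $\gamma_j(y_h)$ and $c_{ij}$ by at most $\Delta$, for $h=0,1$. The radius $\Delta$ is fixed, and small enough that the probability of the middle value keeps its order of magnitude.

### 5.1 The estimable threshold range

Give each node a sender type and a receiver type in $\{1,\dots,B\}$, a sender sign $z_i$ and a receiver sign $\tilde z_i$. These variables are independent, uniform and observed. The covariate is $x_{ij}=z_i\tilde z_j$. Effects may be any functions of the types and signs, and probabilities average over types and signs.

At the baseline, the odds of exceeding $y_h$ are $D_h(a,b)/n$ for sender type $a$ and receiver type $b$. Here $0<D_1(a,b)<D_0(a,b)$, and $D_1(a,b)/D_0(a,b)$ is a function of $a$ times a function of $b$, as (1) requires. Define

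$$
\rho_*=\text{spectral radius of }B^{-2}D_0'D_1 .
$$

With one type, $\rho_*=d_0d_1$, the product of the expected degrees at the two thresholds.

**Theorem 3 (Sharp boundary).**

*(i) If $\rho_*>1$ and $\Delta$ is small enough, the Case G estimator with $k=\lfloor\log^2n\rfloor$ is root-$n$ consistent, and its studentized error is asymptotically standard normal, uniformly over $\mathcal P_n(\Delta)$.*

*(ii) If $\rho_*\le1$, then for every $\Delta>0$ and $\tau>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\delta}\ \sup_{\mathcal P_n(\Delta)}\Pr\big(\sqrt n\,|\tilde\delta-\delta|\ge\tau\big)\ge\tfrac12,
$$

*where the infimum is over all estimators. For every test of $\delta=0$ against $\delta=\tau/\sqrt n$, the two worst-case error probabilities sum to at least $1-o(1)$.*

*(iii) If the pair effects are held at their baseline values, $\delta$ is uniformly root-$n$ estimable for every $\rho_*$.*

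*Proof.* See Appendix D.

The number $\rho_*$ is the growth rate of paths that alternate between links above $y_0$ and links above $y_1$. When it exceeds one, such paths close into many long cycles, around which node effects cancel. Otherwise the paths starting at a node die out. Weak sorting on unobservables can then imitate a change in the coefficient throughout the finite set that they reach.

For example, take a homogeneous network with 20 links per node at the lower threshold. Regular inference is possible if more than one link in 400 also exceeds the upper threshold, and impossible otherwise. The number of exceedances is proportional to $n$ on both sides of this boundary.

### 5.2 The minimax rate

Neither term in Theorem 1 can be improved.

**Theorem 4 (Lower bound).** *Let $x_{ij}\in\{-1,1\}$. Let the baseline odds of exceeding $y_0$ and $y_1$ be $q_0\le1$ and $q_1\le q_0/2$, with $N\to\infty$. For every small $\Delta>0$ there is $c>0$ such that*

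$$
\liminf_{n\to\infty}\ \inf_{\tilde\delta}\ \sup_{\mathcal P_n(\Delta)}\Pr\big(|\tilde\delta-\delta|\ge c\,(N^{-1/2}+q_0)\big)\ge\tfrac14 .
$$

*If the pair effects must be symmetric, the same holds without the term $q_0$.*

*Proof.* See Appendix E.

The proof exhibits a model with a constant coefficient and random pair effects. It has exactly the same distribution as a model with a varying coefficient and no pair effects. In a dense network, a consistent equality test that ignores pair effects therefore rejects a true hypothesis with probability approaching one. Some structure, such as symmetry, is indispensable there.

## 6 Conclusion

Whether coefficients vary across the distribution can be decided from one network while controlling for pair fixed effects. Above a percolation boundary, and apart from an unavoidable term of the order of the link probability, this costs nothing in the rate of convergence. That term vanishes for symmetric pair effects. Below the boundary, general pair effects rule out root-$n$ inference.

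The results have three limits. The asymptotic theory restricts the spread of the effects, although Lemma 1 does not. The boundary is shown to be sharp only near equal coefficients and for outcomes observed through two thresholds, so whether further thresholds move it remains open. The best attainable rate below the boundary is not determined.

## Appendix A. Proof of Lemma 1

Write $F_{ij}=\Lambda(\eta_{ij})$, so that $1-F_{ij}=F_{ij}e^{-\eta_{ij}}$. In Case G,

$$
\frac{u_{ij}}{v_{ij}}=e^{\eta_{ij}(y_0)-\eta_{ij}(y_1)}\,\frac{F_{ij}(y_1)}{F_{ij}(y_0)} .
$$

The pair effect cancels in the exponent. The logarithm of the last ratio lies between $0$ and $-\log(1-v_{ij})\le v_{ij}/(1-v_{ij})$.

In Case S, $u_{ij}/v_{ij}=e^{\eta_{ji}(y_0)-\eta_{ij}(y_1)}$. This is (2) with $a_i=\alpha_i(y_1)-\gamma_i(y_0)$ and $b_j=\gamma_j(y_1)-\alpha_j(y_0)$. Each node of a cycle appears in one factor $U$ and one factor $V$, so $EI_\sigma/EI_{\bar\sigma}=e^{-r_\sigma'\delta}$. The two events are disjoint because $U_{ij}V_{ij}=0$. ∎

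## Appendix B. Proof of Theorem 1

### B.1 Set up

In Appendices B and C, $n$ is large. The letter $C$ denotes a quantity bounded by a constant times a fixed power of $\kappa_n$. The letter $L$ denotes one bounded by a constant times a fixed power of $\kappa_n\log n$. Both are $n^{o(1)}$. Put $\lambda=\sqrt{q_1/q_0}\le1$ and $M=W/\sqrt\rho$. Then $\|M\|=1$, and $1/(Cn)\le M_{ij}\le C/n$ for $i\ne j$.

A *state* is a node together with a role, sender or receiver. A *walk* alternates roles, has at most $2k$ steps, and may revisit nodes. Each step has four attributes.

| Step | Indicator | Probability | Sign | Load |
|---|---|---|---|---|
| sender $i$ to receiver $j$ | $U_{ij}$ | $u_{ij}$ | $+$ | $e^{x_{ij}'\delta/2}/(\lambda\sqrt\rho)$ |
| receiver $j$ to sender $i$ | $V_{ij}$ | $v_{ij}$ | $-$ | $\lambda e^{-x_{ij}'\delta/2}/\sqrt\rho$ |

For a walk $\pi$, let $m(\pi)$ be the product of its loads and probabilities, and $M(\pi)$ the product of its entries $M_{ij}$. Let $r(\pi)$ and $e(\pi)$ be the signed sums of $x_{ij}$ and $e_{ij}$.

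By (2), $e^{-(a_i+b_j)/2}$ is within a factor $C$ of $\lambda$ for all $i\neq j$. It therefore equals $\lambda\, g(\text{sender }i)/g(\text{receiver }j)$ for a function $g$ on states with values in $[1/C,C]$. For a walk from $w$ to $w'$ these factors telescope:

$$
m(\pi)=M(\pi)\,\frac{g(w)}{g(w')}\,e^{e(\pi)/2},\qquad |e(\pi)|\le Ck\bar q=o(1). \tag{B.1}
$$

Rows and columns of $M$ have norm at most $C/\sqrt n$, and $\|M\|=1$. Hence, for fixed end states and a fixed length $l\ge1$,

$$
\sum_\pi M(\pi)\le C/n,\qquad \sum_\pi m(\pi)\le C/n. \tag{B.2}
$$

The closed walks of length $2k$ starting at a sender have total $M$-weight $\operatorname{tr}(MM')^k\in[1,C]$. Splitting at a repeated node and using (B.2) shows that those which are not cycles have weight at most $Ck^2/n$. Finally, the loads of $l$ consecutive steps have product at most

$$
\vartheta^l/\lambda\le C\vartheta^{l-1}/(nq_1). \tag{B.3}
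$$

Let $X_\sigma=I_\sigma e^{r_\sigma'\delta/2}\rho^{-k}$. This is $I_\sigma$ times its loads, so $EX_\sigma=m(\sigma)$. Define

$$
\Psi=\frac1k\sum_\sigma X_\sigma r_\sigma,\qquad \hat H=\frac1k\sum_\sigma X_\sigma r_\sigma r_\sigma',\qquad H=E\hat H .
$$

Reversal gives $\sum_\sigma M(\sigma)r_\sigma=0$. By (B.1), $\|E\Psi\|\le L\bar q$ and $\|H\|\le L$.

### B.2 Overlapping cycles

View each cycle as an undirected graph on the nodes. For a graph $G$, let $m(\sigma\mid G)$ be $m(\sigma)$ with the probabilities of the steps along edges of $G$ replaced by one. Call $(\sigma_1,\dots,\sigma_s)$ a *chain* if each $\sigma_t$, $t\ge2$, shares an edge with $G_{t-1}=\sigma_1\cup\dots\cup\sigma_{t-1}$. Set $G_0=\emptyset$. Each position $t$ may be assigned its own upper threshold, with corresponding value $N_{(t)}$ of $N$.

**Lemma 2.** *(a) For fixed $s$,*
$$\sum_{\text{chains}}\ \prod_{t=1}^s m(\sigma_t\mid G_{t-1})\le L\prod_{t=2}^sN_{(t)}^{-1}.$$

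*(b) Fix $\sigma$. The sum of $m(\sigma'\mid\sigma)$ over those $\sigma'\sim\sigma$ whose common nodes and edges with $\sigma$ do not form a single path is at most $Ln^{-\epsilon}/N$.*

*Proof.* Let $G$ be a union of boundedly many cycles, and let $b(G)$ be the dimension of its cycle space. At most $2^{b(G)}$ edge subsets of $G$ have any prescribed set of odd-degree nodes. Consider the cycles $\sigma$ sharing an edge with $G$.

At most $4k\,2^{b(G)}$ of them lie inside $G$. Each has $m(\sigma\mid G)\le\vartheta^{2k}\le n^{-\epsilon}/N$.

For the others, the common nodes and edges form $p\ge1$ disjoint paths, called pieces, some of which may be single nodes. The pieces are separated by $p$ arcs that use no edge of $G$. Thus $b(G\cup\sigma)\le b(G)+p$.

Specify the first node, last node and starting position of each piece, in at most $L^p$ ways. This fixes the odd-degree nodes of the common edge set, leaving at most $2^{b(G)}$ possibilities for the pieces. Now sum over the arcs. By (B.2) and (B.3), a piece and the arc after it contribute at most $C/N$ if the piece has an edge, and $C/n$ otherwise. At least one piece has an edge, and $\min(n,N)\ge n^\epsilon$. The total for $p$ pieces is therefore at most

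$$
2^{b(G)}\,(L/N)\,(Ln^{-\epsilon})^{p-1}.
$$

Taking $G$ to be one cycle and summing over $p\ge2$ proves (b). Summing over all $p$ gives, for each constant $A\ge1$,

$$
\sum_{\sigma\text{ sharing an edge with }G}m(\sigma\mid G)\,A^{b(G\cup\sigma)}\le(2A)^{b(G)}L/N .
$$

Apply this to $\sigma_s,\dots,\sigma_2$ in turn, with $A=1,2,4,\dots$. Since $b(G_1)=1$ and $\sum_\sigma m(\sigma)\le C$, (a) follows. ∎

In a product of some of the $X_{\sigma_t}$, drop from each factor the indicators along edges of $G_{t-1}$. The remaining indicators involve distinct unordered pairs, so they are independent. Every product of moments over a partition of $\{1,\dots,s\}$ is therefore at most $\prod_t m(\sigma_t\mid G_{t-1})$.

A joint cumulant vanishes unless the cycles are connected under $\sim$. A connected family can be ordered as a chain starting from any member. Thus

$$
\sum_{\sigma_1,\dots,\sigma_s}\big|\operatorname{cum}(X_{\sigma_1},\dots,X_{\sigma_s})\big|\le L\prod_{t=2}^sN_{(t)}^{-1}. \tag{B.4}
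$$

In particular, $\Psi-E\Psi$ and $\hat H-H$ are $O_p(LN^{-1/2})$.

### B.3 Nondegeneracy

**Lemma 3.** *For every unit vector $a$, $a'Ha\ge1/C$ and $\operatorname{Var}(a'\Psi)\ge1/(CN)$.*

*Proof.* Draw a closed walk $\pi=(i_1,j_1,\dots,i_k,j_k)$ with probability proportional to $M(\pi)$. Condition on $(i_t,j_t)$ for odd $t$. The $\lfloor k/2\rfloor$ remaining pairs are then independent. Each puts mass at least $1/(Cn^2)$ on all but $O(n)$ values $(i,j)$.

The contribution of such a pair to $a'r(\pi)$ is $a'x_{ij}$ minus a function of $i$ and a function of $j$. Its double differences are the numbers $a'r_\sigma$, $\sigma\in\mathcal N_2$. A squared double difference is at most four times the sum of the four squared deviations from the mean. Only $O(n^3)$ quadruples involve an exceptional value, so Assumption 3.1 gives conditional variance at least $1/C$.

Summing these variances, and discarding the walks that are not cycles at a cost of $Ck^4/n$, yields

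$$
\frac1k\sum_\sigma M(\sigma)(a'r_\sigma)^2\ge1/C. \tag{B.5}
$$

With (B.1), this proves the first claim.

Let $\beta_{ij}$ be the sum of $m(\sigma)a'r_\sigma$ over cycles with $(i_1,j_1)=(i,j)$, and define $\beta^0_{ij}$ in the same way with $M$. By rotation and reversal, the left side of (B.5) equals $2\sum_{i\ne j}a'x_{ij}\beta^0_{ij}$. Also $\sum|\beta_{ij}-\beta_{ij}^0|\le L\bar q$. Hence $\sum|\beta_{ij}|\ge1/C$, and so $\sum\beta_{ij}^2\ge1/(Cn^2)$.

The projection $E[a'\Psi\mid y_{ij},y_{ji}]$ is affine in $U_{ij},V_{ij},U_{ji},V_{ji}$, with coefficient $\beta_{ij}/u_{ij}$ on $U_{ij}$. Consider the events
$$\{y_{ij}>y_1,\ y_{ji}\le y_0\}\quad\text{and}\quad\{y_0<y_{ij}\le y_1,\ y_{ji}\le y_0\}.$$
Each has probability at least $q_1/C$. In both cases G and S, only $U_{ij}$ differs between them. The projection therefore has variance at least $\beta_{ij}^2/(Cq_1)$. The variances of the projections on the independent unordered pairs sum to at most $\operatorname{Var}(a'\Psi)$, which proves the second claim. ∎

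### B.4 Removing the logarithms

**Lemma 4.** *If $\kappa_n$ is bounded, then $\|E\Psi\|\le C\bar q$ and $\|\operatorname{Var}\Psi\|\le C/N$.*

*Proof.* **Step 1.** We show that, for fixed end states and length $l$,

$$
\Big\|\sum_\pi M(\pi)r(\pi)\Big\|\le\frac Cn,\qquad \sum_\pi M(\pi)\|r(\pi)\|^2\le\frac{Cl}n. \tag{B.6}
$$

Let $\phi$ be the positive leading unit singular vectors of $M$, the left one on senders and the right one on receivers. The bounds on $M_{ij}$ give first $\phi\le C/\sqrt n$ and then $\phi\ge1/(C\sqrt n)$.

The kernel $P(w,w')=M(w,w')\phi(w')/\phi(w)$ is Markov, with stationary law $\phi^2$ on each side. Its transition probabilities to the opposite side lie in $[1/(Cn),C/n]$, except for one zero in each row. It therefore contracts total variation on each side by a fixed factor $\zeta<1$. For $t\ge1$ and compatible roles,
$$|P^t(w,w')-\phi(w')^2|\le C\zeta^t/n.$$
Moreover, $M(\pi)$ is the probability of $\pi$ under $P$, times a bounded factor depending only on its ends.

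The stationary law of a step is the same in both directions. Center $x$ at its mean under that law. Because signs alternate, this changes $r(\pi)$ by a bounded amount. The centered increment at step $t$ has conditional mean $O(\zeta^{t-t'})$ given the walk up to time $t'<t$. The increments thus have a sum with second moment $O(l)$. Bounding the probability of the last step by $C/n$ gives the second inequality.

The expected increment at step $t$, on the event that the walk ends at the prescribed state, is $O((\zeta^t+\zeta^{l-t})/n)$. Summing over $t$ gives the first inequality.

**Step 2.** The second bound in (B.6) applies to any bounded array, and hence to $e_{ij}/\bar q$ in Case G. By reversal and the Cauchy–Schwarz inequality,

$$
\|E\Psi\|=\frac1k\Big\|\sum_\sigma M(\sigma)r_\sigma\big(e^{e(\sigma)/2}-1\big)\Big\|\le\frac Ck\sqrt k\,\sqrt{k\bar q^2}=C\bar q .
$$

**Step 3.** Write $\operatorname{Var}(a'\Psi)=k^{-2}\sum_{\sigma\sim\sigma'}a'r_\sigma\,a'r_{\sigma'}\operatorname{Cov}(X_\sigma,X_{\sigma'})$. By Lemma 2(b), up to $o(1/N)$ it suffices to consider cycles meeting in one path, of length $l$ say.

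Fix $l$, the position and direction of this path in the two cycles ($O(k^2)$ choices), and its nodes. Let $Y,Y'$ be the products of loads and indicators along the path in the two cycles. Let $\pi,\pi'$ be the complementary arcs. Then
$$\operatorname{Cov}(X_\sigma,X_{\sigma'})=\operatorname{Cov}(Y,Y')\,m(\pi)m(\pi').$$
By (B.3), $|\operatorname{Cov}(Y,Y')|\le EY\cdot C\vartheta^{l-1}/(nq_1)$. By (B.2), the sum of $EY$ over the nodes of the path is at most $Cn$.

If $\pi$ and $\pi'$ range over all walks with the required ends, (B.1), (B.2) and (B.6) give

$$
\Big|\sum_{\pi,\pi'}m(\pi)m(\pi')\,a'r_\sigma\,a'r_{\sigma'}\Big|\le C(1+l)^2/n^2 .
$$

Pairs of arcs with a forbidden repetition of a node have total weight at most $Ck^2/n^3$, by splitting at that node and applying (B.2). Removing them changes the sum by at most $Ck^4/n^3=o(n^{-2})$. Consequently

$$
\operatorname{Var}(a'\Psi)\le C\sum_{l\ge1}n\cdot\frac{\vartheta^{l-1}}{nq_1}\cdot\frac{(1+l)^2}{n^2}+o(1/N)\le C/N.\qquad∎
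$$

### B.5 Completion of the proof

Divide the criterion in (3) by $k\rho^k$. At $\delta$ its gradient is $\Psi/2$ and its Hessian is $\hat H/4$. Moving from $\delta$ to $d$ multiplies each summand of the Hessian by $\exp(O(k\|d-\delta\|))$.

By Lemma 3 and (B.4), with probability approaching one the criterion is strongly convex, with modulus $1/C$, on the ball of radius $1/k$ around $\delta$. Also $\Psi=O_p(L(N^{-1/2}+\bar q))$, which is polynomially small. By convexity there is a unique global minimizer, and it lies within $C\|\Psi\|$ of $\delta$. Expanding the first-order condition gives

$$
\hat\delta-\delta=-2H^{-1}\Psi+O_p\big(L(N^{-1/2}+\bar q)^2\big). \tag{B.7}
$$

This proves the first rate. Lemma 4 gives the second. ∎

## Appendix C. Proof of Theorem 2

Let $\Omega_{hh'}=4H_h^{-1}\operatorname{Cov}(\Psi_h,\Psi_{h'})H_{h'}^{-1}$, and let $P_n$ be its correlation matrix. By Lemma 3 and $\|H_h\|\le L$, the diagonal entries of $\Omega_{hh}$ are at least $1/(LN_h)$.

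**Step 1 (Normality).** Standardize each coordinate of $\hat\delta_h-\delta_h$ using $\Omega$. By (B.7), the result is $a'\Psi_h+o_p(1)$, where $a'\Psi_h$ has variance one. Lemma 3 gives $\|a\|\le C\sqrt{N_h}$, so its mean is $O(L\bar q\sqrt{N_h})=o(1)$.

Apply (B.4) with the smallest $N$ in the first position. A joint cumulant of order $s\ge3$ of these linear forms is at most

$$
L\,N_{(1)}^{1/2}\prod_{t=2}^sN_{(t)}^{-1/2}\le Ln^{-\epsilon(s-2)/2}\to0 .
$$

Along any subsequence on which $P_n$ converges, the method of moments gives a centered normal limit with covariance $\lim P_n$.

**Step 2 (Covariance estimation).** Dividing $\psi_{h,\sigma}$ by $k_h\rho_h^{k_h}$ leaves $\hat\Omega$ unchanged. After this rescaling, $\hat A_h=H_h+O_p(LN_h^{-1/2})$. Suppose $N_h\le N_{h'}$. At the true parameters, the middle matrix in $\hat\Omega_{hh'}$ is

$$
\Upsilon=\frac1{k_hk_{h'}}\sum_{\sigma\sim\sigma'}X_{h,\sigma}X_{h',\sigma'}r_\sigma r_{\sigma'}' .
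$$

There are three errors to control.

1. *Bias.* The difference $E\Upsilon-\operatorname{Cov}(\Psi_h,\Psi_{h'})$ is the same sum with $m(\sigma)m(\sigma')$ in place of the random factors. Pairing $\sigma$ with $\bar\sigma$ and using Lemma 2(a) bounds it by $L\bar q/N_{h'}$.
2. *Variance.* Two summands of $\Upsilon$ are independent unless their four cycles are connected. By Lemma 2(a) with $s=4$, each entry has variance at most $L/(N_hN_{h'}^2)$.
3. *Plug-in.* The norms of the summands add up to $O_p(L/N_{h'})$. Inserting the estimates multiplies each summand by $1+O_p(Ln^{-\epsilon/2})$, uniformly.

Hence $\hat\Omega_{hh'}-\Omega_{hh'}=O_p\big(Ln^{-\epsilon/2}(N_hN_{h'})^{-1/2}\big)$. The ratios of estimated to true standard errors tend to one, and $\hat P-P_n\to_p0$.

**Step 3 (Bands).** The set of correlation matrices is compact, so Steps 1 and 2 give the stated approximation. The largest absolute coordinate of a centered normal vector with unit variances has a continuous distribution function, strictly increasing on $(0,\infty)$. Along each convergent subsequence, the critical value therefore converges to the correct quantile, and coverage converges to its nominal level. ∎

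## Appendix D. Proof of Theorem 3

**Part (i).** Assumption 3.1 holds with probability approaching one, by the law of large numbers for the signs. Assumption 3.2 holds with $q_0=q_1=1/n$ and bounded $\kappa_n$.

Write $D_1=G_1D_0G_2$ with positive diagonal $G_1,G_2$. At the baseline, $\rho$ converges to $B^{-2}\|G_1^{1/2}D_0G_2^{1/2}\|^2$, which equals $\rho_*$ by similarity of matrices. Over $\mathcal P_n(\Delta)$, the entries of $W$, and hence its norm, change by a factor $e^{O(\Delta)}$. So Assumption 3.3 holds for small $\Delta$. Theorems 1 and 2 apply along every sequence of models, which gives uniformity.

**Part (iii).** Fix a sender type and a receiver type. Count the exceedances of $y_h$ in each of the four cells defined by $(z_i,\tilde z_j)$. Each count has mean of order $n$ and variance $O(n)$. The cross-ratio of the four means is $e^{-4\theta(y_h)}(1+O(1/n))$, so each $\theta(y_h)$ is root-$n$ estimable.

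**Part (ii).** The proof has three steps. Step 1 bounds the distance between two mixtures of models by a quantity defined on a random tree. Steps 2 and 3 make that quantity arbitrarily small.

Treat senders and receivers as $2n$ separate vertices, and also supply the outcomes $y_{ii}$. Additional data can only help an estimator. A dyad is a *heavy* edge if $y_{ij}>y_1$, and a *light* edge if $y_0<y_{ij}\le y_1$. The *attribute* of a sender is its side, type and sign. The attribute of a receiver is its side and type only. Below, $A$ denotes constants.

### Step 1. Reduction to a tree

A *label model* gives each vertex an unobserved label $\xi$ from a finite set. Labels are drawn independently, with probabilities $\nu(\xi\mid\text{attribute})$. Each label has multipliers $\mu(\xi),\omega(\xi)$, and each pair of labels has a multiplier $\Gamma(\xi,\xi')$. All multipliers lie in $[e^{-\Delta},e^\Delta]$. The odds of exceeding $y_0$ and $y_1$ are
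$$D_0\,\mu\mu'\,\Gamma/n\qquad\text{and}\qquad D_1\,\omega\omega'\,\Gamma/n,$$
where primes refer to the other end of the dyad. This is a mixture of members of $\mathcal P_n(\Delta)$ with $\delta=0$.

For an edge $e$, let $p_e=D_1/D_0\in(0,1)$, evaluated at the types of its ends. Relative to the baseline, the limiting intensity of the edge is multiplied by $f_e\Gamma_e$, where

$$
f_e=\omega\omega'\ \ \text{if $e$ is heavy},\qquad f_e=\frac{\mu\mu'-p_e\,\omega\omega'}{1-p_e}\ \ \text{if $e$ is light}. \tag{D.1}
$$

By Poisson approximation, the neighborhoods of radius $R$ of finitely many receivers converge in total variation to independent multitype Poisson branching trees. Let $T$ be such a tree, recording attributes and edge colors (heavy or light). Let $T_R$ be its part up to generation $R\geq1$, and $\partial$ the labels of generation $R$. The size $|T_R|$ has finite exponential moments of every order, uniformly over label models.

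Let $d(\xi,\text{attribute})$ be the limiting expected degree. Given $(T_R,\partial)$, the labels of the interior vertices, those before generation $R$, have law proportional to

$$
\prod_{v\text{ interior}}\nu(\xi_v\mid\cdot)\,e^{-d(\xi_v,\cdot)}\ \prod_{e\in T_R}f_e\Gamma_e . \tag{D.2}
$$

Define the root score $s=\sum_iz_i\dot\ell_i$, summing over the senders adjacent to the root. Here $\dot\ell_i=-1$ for a heavy edge, and $\dot\ell_i=p_e\omega\omega'/(\mu\mu'-p_e\omega\omega')$ for a light one. For a function $h$ of the root's label and type, put

$$
J=E\big\{E[s-h\mid T_R,\partial]^2\big\}.
$$

**Lemma 5.** *There are mixtures over $\mathcal P_n(\Delta)$, one with $\delta=0$ and one with $\delta=\tau/\sqrt n$, whose total variation distance has upper limit at most $\frac12(e^{\tau^2J}-1)^{1/2}$.*

*Proof.* Since $s$ has mean zero given the root's type, centering $h$ given the type does not increase $J$. Assume that it is centered. Let the null be the label model, and put $t=\tau/\sqrt n$. Under the alternative, set $\theta(y_1)=t$ and draw the label of receiver $j$ from $(1-t\tilde z_jh)\nu$.

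If labels were observed, the likelihood ratio would be a product $\prod_j\mathcal L_j$ over receivers. The probability of a non-edge does not depend on $t$. A Taylor expansion thus gives

$$
\mathcal L_j=\tilde{\mathcal L}_j+O\big(t^2A^{1+\deg j}\big),\qquad \tilde{\mathcal L}_j=1+t\tilde z_j\zeta_j,\qquad \zeta_j=s_j-h_j,
$$

where $s_j$ is the finite-$n$ version of $s$ at receiver $j$.

Under the null, given the senders' attributes and labels, the pairs $(\mathcal L_j,\tilde{\mathcal L}_j)$ are i.i.d. with means one. Their three second moments all equal $1+t^2E\zeta_j^2+O(t^3)$, with $E\zeta_j^2\le A$. Since $nt^3\to0$, the difference $\prod\mathcal L_j-\prod\tilde{\mathcal L}_j$ tends to zero in $L^2$.

Let $\mathcal D$ be the data other than the receiver signs. Under the null, those signs are independent of everything else. Up to an error vanishing in $L^2$, the likelihood ratio of the data is therefore

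$$
\sum_{F\subseteq\{1,\dots,n\}}t^{|F|}\prod_{j\in F}\tilde z_j\ E\Big[\prod_{j\in F}\zeta_j\,\Big|\,\mathcal D\Big].
$$

The terms are orthogonal, so its squared $L^2$ distance from one is

$$
\sum_{m\ge1}\binom nm t^{2m}\,E\big\{E[\zeta_1\cdots\zeta_m\mid\mathcal D]^2\big\}. \tag{D.3}
$$

The $m$th term is at most $(A\tau^2)^m/m!$.

Fix $m$. Add to $\mathcal D$ the labels of all vertices at distance at least $R$ from receivers $1,\dots,m$. By Jensen's inequality, this can only increase the expectation in (D.3). With probability approaching one, the $m$ neighborhoods are disjoint trees, and their sizes are tight.

Apply Bayes' rule to the labels still hidden. Up to factors free of these labels, each edge contributes $f_e\Gamma_e(1+O(1/n))$. The non-edges at a hidden vertex contribute $e^{-d(\xi,\cdot)}+o_p(1)$, by the law of large numbers for the other vertices. The conditional law thus converges to a product of $m$ copies of (D.2).

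The variables $\zeta_1\cdots\zeta_m$ have bounded fourth moments, so the enlarged expectation converges to $J^m$. By domination in $m$, the upper limit of (D.3) is at most $e^{\tau^2J}-1$. The Cauchy–Schwarz inequality finishes the proof. ∎

### Step 2. Approximating the score

A *pattern* $\mathsf t$ is a finite tree rooted at a receiver, with alternating sides, whose vertices carry attributes and numbers $(\mu_v,\omega_v)$. It is *admissible* if these numbers lie in $[e^{-\Delta},e^\Delta]$. An embedding into $T$ is an injective map preserving the root, adjacency and attributes. Define

$$
\Phi_{\mathsf t}(T)=\sum_{\text{embeddings}}\ \prod_{e\in T}f_e ,
$$

where (D.1) uses the numbers of the pattern on the image, and $(1,1)$ elsewhere. Edges that do not touch the image have $f_e=1$. Let $s_0$ be the root score with all multipliers equal to one.

**Lemma 6.** *If $\rho_*\le1$, then $s_0$ lies in the closed linear span of the admissible $\Phi_{\mathsf t}$, in $L^2$ of the baseline tree.*

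*Proof.* Define the *cluster* as the smallest set that contains the root, every neighbor of each of its receivers, and every heavy neighbor of each of its senders. Its receivers form a nonsingular multitype branching process with the positive mean matrix $B^{-2}D_0'D_1$. Such a process dies out almost surely when the spectral radius is at most one (Athreya and Ney, 1972, Chapter V).

Let $\mathcal C$ be the finite colored tree formed by the cluster and all edges touching it. Its additional vertices, called outer, are receivers attached by light edges. The score $s_0$ is a function of $\mathcal C$, which has countably many possible values. It suffices to show that any $\psi\in L^2$ orthogonal to all admissible $\Phi_{\mathsf t}$ is orthogonal to $1\{\mathcal C=\mathsf c\}$, for each possible value $\mathsf c$.

Use $\mathsf c$, without its colors, as a pattern, and let $R$ exceed its depth. Then $\Phi_{\mathsf t}$ is a polynomial in the multipliers, bounded by $A^{|T_R|}$ on compact complex sets. So $E[\psi\Phi_{\mathsf t}]$ is an entire function of the multipliers. It vanishes on a real open set, and hence everywhere.

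For $0<w\le1$ and $a_v>0$, choose

$$
(\mu_v,\omega_v)=\begin{cases}(w^2,\ wa_v)&\text{at cluster receivers,}\\ (w,\ w^2a_v)&\text{at senders,}\\ (1,\ 1)&\text{at outer vertices.}\end{cases}
$$

Under any embedding, (D.1) takes the following values.

- A pattern edge $e=vv'$ between cluster vertices has $f_e=w^3a_e$ if heavy and $f_e=w^3(1-p_ea_e)/(1-p_e)$ if light, where $a_e=a_va_{v'}$.
- A pattern edge to an outer vertex has $f_e=O(w^2)$ if heavy and $f_e=w/(1-p_e)+O(w^2)$ if light.
- Any further edge at the image of a cluster vertex has $f_e=O(w)$.

Divide by $w^3$ for each edge of the first kind and by $w/(1-p_e)$ for each edge of the second kind. Let $w\to0$, using dominated convergence. The surviving embeddings are those in which cluster vertices have no further edges and all outer edges are light. Each is weighted by the product, over inner edges, of $a_e$ or $(1-p_ea_e)/(1-p_e)$ according to color.

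On a tree, the $a_e$ can be any positive numbers. The two affine functions of $a_e$ are linearly independent. Therefore $\psi$ is orthogonal to the number of surviving embeddings with any prescribed coloring. For the coloring of $\mathsf c$, this number is $|\mathrm{Aut}(\mathsf c)|\,1\{\mathcal C=\mathsf c\}$. ∎

### Step 3. Realizing the approximation

**Lemma 7.** *Let $\Phi=\sum_a\beta_a\Phi_{\mathsf t_a}$ be a finite linear combination of admissible patterns. There are a radius $R$, and label models and functions $h$ indexed by $w\downarrow0$, for which $J\to E(s_0-\Phi)^2$, the expectation being under the baseline tree.*

*Proof.* Let $E_a$ be the number of edges of $\mathsf t_a$, and take $R>\max_aE_a$.

*Labels.* A neutral label $*$ has multipliers $(1,1)$ and is available to every vertex. The other labels are triples $(a,v,\varsigma)$, where $v$ is a vertex of $\mathsf t_a$ and $\varsigma$ assigns a sign to each edge of $\mathsf t_a$. Such a label has the multipliers of $v$, and is available to vertices with the attribute of $v$. Set $\Gamma=1+w\varsigma_{vv'}$ between $(a,v,\varsigma)$ and $(a,v',\varsigma)$ when $vv'$ is an edge of $\mathsf t_a$. Set $\Gamma=1$ otherwise.

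*Probabilities.* Choose $\nu$ so that, for each attribute,

$$
\nu(\xi\mid\cdot)\ \propto\ w^{1\{\xi\ne*\}}\,e^{d(\xi,\cdot)}
$$

over the available labels. The degree $d$ depends continuously on $\nu$, so Brouwer's fixed point theorem gives a solution. Since $d$ is bounded, non-neutral labels have probability $O(w)$. The weight (D.2) becomes

$$
w^{\#\{\text{non-neutral interior vertices}\}}\prod_{e\in T_R}f_e\Gamma_e. \tag{D.4}
$$

*The function $h$.* Let $h=\sum_a\beta_ah_a$. If the label is $(a,\text{root},\varsigma)$, set
$$h_a=w^{-(2E_a+1)}\,2^{-E_a}\prod_e\varsigma_e,$$
and otherwise set $h_a=0$. The conditional mean of $h_a$ is a ratio of two sums of the weights (D.4).

In the numerator, expand $\prod_e\{1+(\Gamma_e-1)\}$ over sets $\mathcal E$ of edges of $T_R$. Let $\mathcal E_o$ be the component of the root in $\mathcal E$. In a nonzero term, the vertices of $\mathcal E_o$ carry labels $(a,\cdot,\varsigma)$ with a common $\varsigma$. These labels map $\mathcal E_o$ homomorphically into $\mathsf t_a$. Each edge of $\mathcal E$ and each non-neutral interior vertex supplies one factor $w$.

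If $\mathcal E_o$ reaches generation $R$, there are at least $2R>2E_a+1$ such factors. Otherwise, sum over the common $\varsigma$ with everything else held fixed. The factors $f_e$ do not involve $\varsigma$, and the other edges of $\mathcal E$ do not touch $\mathcal E_o$. The sum therefore vanishes unless every edge of $\mathsf t_a$ is covered an odd number of times.

Such a covering requires at least $E_a$ edges and $E_a+1$ vertices. The power of $w$ is exactly $2E_a+1$ only if $\mathcal E=\mathcal E_o$ is an embedded copy of $\mathsf t_a$ and all other interior labels are neutral.

When $\partial$ is neutral, the numerator is consequently $\Phi_{\mathsf t_a}+O(wA^{|T_R|})$ and the denominator is $1+O(wA^{|T_R|})$. For any $\partial$, the numerator is at most $A^{|T_R|}$ in absolute value and the denominator is at least $A^{-|T_R|}$. The constant $A$ does not depend on $w$.

As $w\to0$, the labeled tree $T_R$ converges in total variation to the baseline tree with neutral labels, on which $s=s_0$. The uniform exponential moments of $|T_R|$ then give $J\to E(s_0-\Phi)^2$. ∎

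By Lemmas 6 and 7, $J$ can be made arbitrarily small, using label models that do not depend on $n$. By Lemma 5, the smallest total variation distance between mixtures with $\delta=0$ and with $\delta=\tau/\sqrt n$ tends to zero. This proves the statement about tests.

For an estimator $\tilde\delta$, apply that statement with $2\tau$ in place of $\tau$ to the test that rejects when $\tilde\delta\ge\tau/\sqrt n$. Either error implies $\sqrt n|\tilde\delta-\delta|\ge\tau$, which gives the bound in part (ii). ∎

## Appendix E. Proof of Theorem 4

First change only $\theta(y_1)$, from $0$ to $c_1N^{-1/2}$. Each dyad contributes $O(q_1c_1^2/N)$ to the Kullback–Leibler divergence, so the total is $O(c_1^2)$. For small $c_1$, the total variation distance is below $1/2$. The two-point testing bound gives the term $N^{-1/2}$, with or without symmetry.

Next keep $\theta=0$. Draw $c_{ij}=\pm\Delta$ independently, with equal probabilities, on the dyads with $x_{ij}=1$, and set $c_{ij}=0$ elsewhere. Under this mixture the outcomes remain independent. On dyads with $x_{ij}=1$, the odds of exceeding $y_h$ are

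$$
q_h\,\frac{E[e^{-c_{ij}}/(1+q_he^{-c_{ij}})]}{E[1/(1+q_he^{-c_{ij}})]}=q_he^{g(q_h)},\qquad g(q)=\log\frac{\cosh\Delta+q}{1+q\cosh\Delta}\in[0,\Delta].
$$

The mixture thus coincides with the member of $\mathcal P_n(\Delta)$ that has no pair effects and in which $\theta(y_h)$ and every $\alpha_i(y_h)$ are shifted by $-g(q_h)/2$. That member has $\delta=\{g(q_0)-g(q_1)\}/2$. The derivative

$$
g'(q)=-\frac{\sinh^2\Delta}{(\cosh\Delta+q)(1+q\cosh\Delta)}
$$

is bounded away from zero on $[0,1]$, and $q_0-q_1\ge q_0/2$. So $|\delta|\ge c_2q_0$ for some $c_2>0$. The two distributions are identical, so every estimator errs by at least $c_2q_0/2$ with probability at least $1/2$ under one of them. Taking the larger of the two lower bounds proves the theorem. ∎
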